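# Three-Vertex-Connectivity Is the Threshold for Leader Reassignment in Time-Invariant Non-Uniform Scaling Formation Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-uniform scaling formation control, two leaders translate a formation and stretch it along each axis. He and Jing required that any two agents be able to lead without a change in the follower laws, and showed that a 2-vertex-connected sensing graph is necessary. We determine how much connectivity is sufficient. The agents are single integrators with undirected relative-position sensing and no communication, and their nominal positions are distinct along each axis. For positive semidefinite Laplacians, no amount of connectivity covers all shapes. We prove that in every dimension $d\ge2$, for every such shape, every 3-vertex-connected graph admits linear time-invariant dynamic follower laws that are exponentially stable for all leader pairs at once. The number three is optimal. On each cycle of length at least four there is an open set of shapes for which no time-invariant law, even a nonlinear dynamic one, makes the targets globally asymptotically stable equilibria for all pairs. With a common clock, periodic weights succeed exactly on the 2-vertex-connected graphs. The designs are computed centrally, and we do not bound the controller order.

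## 1 Introduction

A formation that can contract along one axis while keeping its spacing along the others can pass through gaps that defeat uniform scaling. He and Jing [2] showed in the plane that two leaders can command such maneuvers. In an open multi-agent system, however, leaders may be replaced. They therefore asked in [1] for a single set of follower laws that works whichever two agents lead.

Laplacian designs fall into two groups. Nonsymmetric designs [2–4] need only a rooted graph, but their stabilizing gains are not designed for all leader sets simultaneously. Symmetric positive semidefinite designs [1,4,5] are indifferent to the choice of leaders, but their existence is a question of universal rigidity, which depends on the shape as well as the graph [6,7]. For the second group, [1] proves that 2-vertex-connectivity is necessary. Its rules for adding or removing one edge succeed under sign conditions on the shape. This leaves open which connectivity, if any, guarantees leader reassignment for every shape.

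**Table 1.** Least vertex connectivity that guarantees reassignment among all leader pairs, for all shapes satisfying Assumption 1 ($d\ge2$, no communication).

| Follower laws | Connectivity | Result |
|---|---|---|
| Positive semidefinite Laplacian [1] | none suffices | Proposition 1 (cf. [6]) |
| Time-invariant, dynamic | 3 | Theorems 2 and 3 |
| Time-periodic weights | 2 | Theorem 4 |

Our contributions are the following.

(i) We give an exact criterion for linear time-invariant laws. They exist if and only if some Laplacian can be deformed to the identity, within the sparsity pattern of the graph, without any follower block becoming singular (Theorem 1).

(ii) Our main result is that for $d\ge2$ the criterion holds on every 3-vertex-connected graph, for every shape satisfying Assumption 1 (Theorem 2). The key step uses one coordinate axis as a relay that keeps the follower blocks invertible while another axis is deformed.

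(iii) We show that 2-vertex-connectivity is insufficient for time-invariant laws (Theorem 3), but necessary and sufficient for periodic ones (Theorem 4).

Sections 2 and 3 set up the problem. Section 4 treats time-invariant laws, Section 5 treats periodic laws, and Section 6 concludes. One geometric lemma is proved in the Appendix.

## 2 Preliminaries

### 2.1 Notation and Graph Theory

The sensing graph $G=(V,E)$ is undirected, with $n\ge3$ vertices and neighbor sets $N_i$. It is *$k$-vertex-connected* if $n>k$ and deleting fewer than $k$ vertices leaves it connected. We use Menger's theorem and ear decompositions as in [8].

Let $\mathcal M_d$ be the space of real $dn\times dn$ matrices whose $d\times d$ block $(i,j)$ vanishes when $i\ne j$ and $ij\notin E$. After sorting the coordinates by axis, such a matrix is a $d\times d$ array of matrices in $\mathcal M_1$. Direct sums refer to this ordering.

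Throughout, $S$ denotes a pair of agents, $F=V\setminus S$, and $L_F$ is the principal submatrix of $L$ on the agents in $F$. Put
$$\mathcal U_d=\{L\in\mathcal M_d:\ \det L_F>0\text{ for every pair }S\}.$$
We write $L\sim L'$ if a continuous path in $\mathcal U_d$ joins $L$ to $L'$. This relation is compatible with direct sums. The adjugate of a matrix is denoted by $\operatorname{adj}$.

### 2.2 Formation and Desired Shape

We use the scaling axes as coordinate axes. Let $x^l\in\mathbb R^n$ list the $l$-th coordinates of the nominal positions $\tilde p_i\in\mathbb R^d$. The translations and non-uniform scalings of $\tilde p$ form the space
$$\Pi=\operatorname{span}(\mathbf 1,x^1)\oplus\dots\oplus\operatorname{span}(\mathbf 1,x^d).$$
The following assumption from [1] is in force throughout.

**Assumption 1.** Each $x^l$ has pairwise distinct entries.

Thus any positions of two agents extend to exactly one target $p^*\in\Pi$.

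### 2.3 The Formation Spectrum

A symmetric $L\in\mathcal M_d$ has a *formation spectrum* [1] if $L\succeq0$, $\ker L=\Pi$, and $L_F\succ0$ for every pair. The next observation is a form of the bipartite obstruction of Jordán and Nguyen [6].

**Proposition 1.** If $G$ is bipartite with parts $A,B$, and $x^1$ is negative on $A$ and positive on $B$, then no Laplacian has a formation spectrum. This applies to the $k$-vertex-connected graph $K_{k,k}$ for every $k\ge2$.

**Proof.** The first-axis block $\Omega$ of such a Laplacian is symmetric, has positive diagonal, and annihilates $\mathbf 1$ and $x=x^1$. Hence
$$\sum_{a\in A}\Omega_{aa}x_a=-\sum_{a\in A,\,b\in B}\Omega_{ab}x_a=\sum_{b\in B}\Omega_{bb}x_b .$$
The left side is negative and the right side is positive. ∎

## 3 Problem Statement

The agents obey $\dot p_i=u_i$. A *protocol* gives each agent a follower law
$$\dot\eta_i=f_i(t,\eta_i,r_i),\qquad u_i=g_i(t,\eta_i,r_i),\qquad r_i=(p_j-p_i)_{j\in N_i}.$$
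The state $\eta_i$ is finite-dimensional and private to agent $i$, and $f_i,g_i$ are locally Lipschitz in $(\eta_i,r_i)$. The laws may depend on $G$ and $\tilde p$, but not on the leaders or the target. The protocol is *time-invariant* if the laws do not depend on $t$, and *LTI* if they are also linear.

**Definition 1.** A protocol *supports leader reassignment* if the following holds for every pair $S$ and every $p^*\in\Pi$. When the agents in $S$ are held at their targets, the system of followers has a globally asymptotically stable equilibrium with positions $p_F^*$.

If $L$ has a formation spectrum, then $u_i=-(Lp)_i$ is such a protocol.

**Problem 1.** Find the least $k$ such that every $k$-vertex-connected graph, with every nominal shape, has a time-invariant protocol supporting leader reassignment. Do the same for time-varying protocols.

## 4 Leader Reassignment by Time-Invariant Protocols

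### 4.1 A Homotopy Criterion

**Theorem 1.** Under Assumption 1, an LTI protocol supporting leader reassignment exists if and only if some $L\in\mathcal U_d$ satisfies $L\Pi=0$ and $L\sim I$.

In that case, given $q\ge0$, the protocol can be chosen with a further property. Whenever any two leaders follow a target $p^*(t)\in\Pi$ that is polynomial of degree at most $q$, the followers converge to it exponentially.

**Proof.** *Sufficiency.* The set $\mathcal U_d$ is open in $\mathcal M_d$. So there is a polynomial $P(\theta)$ with coefficients in $\mathcal M_d$ such that $P(0)=L$, $P(1)=I$ and $P([0,1])\subset\mathcal U_d$. Replacing $\theta$ by $\theta^{q+1}$, we may assume $P(\theta)=L+O(\theta^{q+1})$. All the matrices $P_F(\theta)$ are invertible on a complex neighborhood $\mathcal O$ of $[0,1]$.

Set
$$\theta_k(s)=\frac1k\sum_{j=1}^k\frac{s}{s+2^j}.$$
For $\operatorname{Re}s\ge0$, the $j$-th term has real part in $[0,1]$. Its imaginary part has modulus at most $\min(|s|/2^j,\,2^j/|s|)$, and these bounds sum to at most $4$. For large $k$, therefore, $\theta_k$ maps the closed right half-plane into $\mathcal O$.

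The transfer matrix $\Lambda(s)=P(\theta_k(s))$ is real, stable and proper. It satisfies $\Lambda(\infty)=I$ and $\Lambda(s)=L+O(s^{q+1})$, and each $\Lambda_F(s)$ is invertible for $\operatorname{Re}s\ge0$. Define
$$K_{ij}(s)=(s+1)\Lambda_{ij}(s)\quad(j\in N_i),\qquad E_i(s)=\frac{s+1}{s}\sum_{j\in V}\Lambda_{ij}(s)-I_d .$$
Each $K_{ij}$ is stable and proper. Since $\sum_jL_{ij}=0$, each $E_i$ is stable and strictly proper. Let agent $i$ use
$$u_i=-E_i(s)u_i-\sum_{j\in N_i}K_{ij}(s)(p_j-p_i),\tag{1}$$
with Hurwitz realizations of the filters. This is an LTI protocol, and
$$(I_d+E_i)\,s\,p_i+\sum_{j\in N_i}K_{ij}(p_j-p_i)=(s+1)(\Lambda p)_i .\tag{2}$$

Suppose that the follower system has an eigenvalue $s$ with $\operatorname{Re}s\ge0$. The filter states of an eigenvector are linear functions of its positions $p_F$. By (1) and (2), $\Lambda_F(s)p_F=0$, so the eigenvector is zero. Hence every follower system is Hurwitz.

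A stable filter with polynomial input has a polynomial trajectory, whose output is obtained by substituting $d/dt$ into the Taylor series of the transfer function. Since $Lp^*(t)=0$ and $\deg p^*\le q$, identity (2) shows that $p=p^*$ extends to a closed-loop solution. All other solutions approach it exponentially. For constant $p^*$ it is an equilibrium.

*Necessity.* Let $\mathcal A$ be the closed-loop matrix when all agents run their follower laws. Its principal submatrices $\mathcal A_F$, which include the controller states, are Hurwitz.

For real $s\ge0$, write the rows of $sI-\mathcal A$ belonging to agent $i$ as $(P_i(s),Q_i(s))$. Here $P_i$ collects all position columns and $Q_i$ the columns of $\eta_i$; the remaining columns are zero. The columns of $\eta_i$ vanish in the rows of other agents, so $Q_i(s)$ has full column rank. As $s\to\infty$, its column space tends to the $\eta_i$-coordinate space. Choose a continuous basis $W_i(s)$ of its left kernel on $[0,\infty]$, with $W_i(\infty)=(I_d,0)$.

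The block rows $W_i(s)P_i(s)/(s+1)$ form a path $\Lambda(s)\in\mathcal M_d$ with $\Lambda(\infty)=I$. A null vector of $\Lambda_F(s)$ would extend to one of $sI-\mathcal A_F$. Thus the path lies in $\mathcal U_d$. The equilibrium equations give $\Lambda(0)\Pi=0$. ∎

**Remark 1.** Conditions on the positive real axis go back to the parity interlacing theorem [9]. For three or more general plants they do not decide simultaneous stabilizability [10]. They do here because the set that $\Lambda(s)$ must avoid does not depend on $s$.

### 4.2 Stresses Along One Axis

Let $X\in\mathbb R^{n\times2}$ have rank two, and let $[S]$ be its minor on the rows in $S$. A *stress* of $X$ is a symmetric $\Omega\in\mathcal M_1$ with $\Omega X=0$.

A stress induces a quadratic form on $\mathbb R^n/\operatorname{im}X$. The natural map from $\mathbb R^F$ to this quotient has determinant $\pm[S]$ with respect to a fixed volume form. Consequently
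$$\det\Omega_F=c\,[S]^2\quad\text{for all }S,\tag{3}$$
where $c=c(X,\Omega)$ is analytic. Moreover, all $\Omega_F$ with $[S]\ne0$ represent the quotient form. They therefore have the same inertia, and their corank is $\operatorname{corank}\Omega-2$.

Call $X$ *uniform* if all $[S]\ne0$. Call $(X,\Omega)$ *regular* if $X$ is uniform and $c\ne0$, and *positive* if in addition $c>0$. Part (a) of the next lemma is known in rigidity theory (see [6,11]); we include a proof.

**Lemma 1.**

(a) If $G$ is 2-vertex-connected and $x$ has distinct entries, then $(\mathbf 1,x)$ has a stress of rank $n-2$. For some such $x$, this stress can be positive semidefinite.

(b) Let $G$ be 3-vertex-connected, and let the entries of $x$ other than $x_v$ be distinct. Then $(\mathbf 1,x)$ has stresses $\Theta,\Gamma$ such that $\operatorname{rank}\Theta=n-3$, $\Theta e_v=0$, and $c(\Theta+t\Gamma)$ vanishes at $t=0$ with positive derivative.

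**Proof.** Take an oriented cycle on which consecutive values of $x$ differ. The Laplacian $\Gamma$ with weight $1/(x_j-x_i)$ on each arc $i\to j$ is a stress.

Let $J$ be the interior of a subpath whose ends have different $x$-values. A null vector of $\Gamma_J$, extended by zero, has constant slope with respect to $x$ along the subpath and vanishes at both ends. Hence $\Gamma_J$ is invertible. If $x$ increases along the subpath, then $\Gamma_J\succ0$.

(a) Start from one edge with the zero stress, and add ears. Suppose that $\Omega$ has rank $|U|-2$ on the current vertex set $U$. Close the next ear, with interior $J$, to a cycle through $U$. For a pair $S\subset U$, the principal minor of $\Omega+\varepsilon\Gamma$ on $(U\cup J)\setminus S$ is
$$\varepsilon^{|J|}\bigl(\det\Omega_{U\setminus S}\det\Gamma_J+O(\varepsilon)\bigr).\tag{4}$$
It is nonzero for small $\varepsilon>0$. If we choose $x$ so that the vertices of each ear lie in order between its ends, this block stays positive definite. The stress is then positive semidefinite.

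(b) Obtain $\Theta$ by applying (a) to $G-v$. The vertex $v$ has two neighbors whose $x$-values differ from $x_v$. Join them by a path in $G-v$, and let $\Gamma$ be the stress of the resulting cycle. Now use (4) with $J=\{v\}$, changing the sign of $\Gamma$ if necessary. ∎

A path between two stresses may have to pass through singular follower blocks, since the inertia may change. On a 3-vertex-connected graph these singularities can be kept mild.

**Lemma 2.** Let $G$ be 3-vertex-connected. Any two regular pairs are joined by a continuous path $(X(\theta),\Omega(\theta))$, with $\Omega(\theta)$ a stress of $X(\theta)$, that is regular for all but finitely many $\theta$. At each exceptional $\theta$ there is one sign $\sigma=\pm1$ such that every singular $\Omega_F$ satisfies $\operatorname{adj}\Omega_F=\sigma yy^\top$ for some $y\ne0$ depending on $F$.

**Proof.** See the Appendix. ∎

### 4.3 One Axis as a Relay

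We next construct a matrix with one extra null mode that every agent can excite and measure locally. Through this mode, sparse couplings imitate a dense rank-one matrix.

**Lemma 3.** Let $G$ be 3-vertex-connected and let $x$ have distinct entries. There are a positive stress $\Omega^+$ of $X=(\mathbf 1,x)$, matrices $H,\Gamma\in\mathcal M_1$, and $\delta>0$ with the following properties.

(a) For every $F$, $\det H_F=0$ and $\mu_F:=\operatorname{tr}(\operatorname{adj}(H_F)\Gamma_F)>0$.

(b) $H+t\Gamma\sim\Omega^+$ for $0<t\le\delta$.

(c) For every $\beta\in\mathbb R^n$ there are $B,C\in\mathcal M_1$ such that, for every $F$,
$$B_F\operatorname{adj}(H_F)\,C_F=\alpha_F\,\beta_F\beta_F^\top,\qquad\alpha_F>0 .$$

**Proof.** Fix $v$ and take $\Theta,\Gamma$ from Lemma 1(b). The columns of $Z_0=(X,e_v)$ form a basis of $\ker\Theta$.

*Step 1: spreading the kernel.* We claim that arbitrarily close to $\Theta$ there is an $H\in\mathcal M_1$ of rank $n-3$ whose right and left kernels have bases $Z,\tilde Z$ close to $Z_0$, in each of which any three rows are independent. The matrix $H$ need not be symmetric.

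Let $T$ consist of $v$ and two of its neighbors, and let $J=V\setminus T$. By (3) for $G-v$, the block $\Theta_J$ is invertible. For $H$ near $\Theta$, the rows of $H$ in $J$ therefore have a three-dimensional common kernel. Its basis $Z$, normalized to agree with $Z_0$ on $T$, depends continuously on these rows.

The rows of $Z$ in a triple $T'$ are independent exactly when the minor of $H$ with rows $J$ and columns $V\setminus T'$ is nonzero. By Menger's theorem there are three disjoint paths from $T'$ to $T$. Match each nonfinal vertex of these paths to its successor, and each vertex off the paths to itself. This matching shows that the minor is a nonzero polynomial on $\mathcal M_1$. A small perturbation of the rows in $J$ makes all these minors nonzero.

For $i\in T$, the matrix $Z_0$ has rank three on $\{i\}\cup N_i$. Hence a small change of row $i$, within the pattern, makes that row annihilate $Z$. The matrix now has rank $n-3$ and the required right kernel. Repeat the procedure on its transpose, with a perturbation small enough to preserve the property of the right kernel. This proves the claim.

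*Step 2: properties (a) and (b).* Choose $\delta$ so that $c(\Theta+t\Gamma)$ has positive derivative on $[0,\delta]$, and put $\Omega^+=\Theta+\delta\Gamma$. By (3) and continuity, $\det(H+t\Gamma)_F$ has positive derivative on $[0,\delta]$ when $H$ is close to $\Theta$. In particular, $\mu_F>0$.

For each pair $S$ there is a unique vector $y=Z(\lambda_1,\lambda_2,1)^\top$ vanishing on $S$. Define $\tilde y$ from $\tilde Z$ in the same way. Then $H_Fy_F=0$ and $\tilde y_F^\top H_F=0$, which proves (a). It follows that $H+t\Gamma\in\mathcal U_1$ for $0<t\le\delta$. Since $H+\delta\Gamma$ is close to $\Omega^+$, we obtain (b).

*Step 3: property (c).* We have $\operatorname{adj}H_F=a_Fy_F\tilde y_F^\top$ for some scalars $a_F$. At $H=\Theta$ these are nonzero and of one sign, because the blocks $\Theta_F$ have corank one and the same inertia. This remains true near $\Theta$.

Both $Z$ and $\tilde Z$ have rank three on every set $\{i\}\cup N_i$. So we can solve
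$$BZ=(0,0,\beta),\qquad C^\top\tilde Z=\pm(0,0,\beta)$$
row by row within $\mathcal M_1$, where $\pm$ is the common sign of the $a_F$. Then $B_Fy_F=\beta_F$ and $\tilde y_F^\top C_F=\pm\beta_F^\top$. This gives (c) with $\alpha_F=|a_F|$. ∎

**Lemma 4.** In the setting of Lemma 3, any two positive pairs $(X_0,\Omega_0)$ and $(X_1,\Omega_1)$ satisfy
$$\Omega_0\oplus\Omega^+\sim\Omega_1\oplus\Omega^+ .$$

**Proof.** Take the path of Lemma 2, and write $c(\theta)$ for the value of $c$ along it. Let $\sigma(\theta)$ be a continuous function that vanishes at $0$ and $1$ and equals the sign from Lemma 2 at each exceptional point. Choose $\beta$ so that $\beta_F^\top y\ne0$ for each of the finitely many vectors $y$ in that lemma. With $B,C$ from Lemma 3, put
$$M(\theta)=\begin{bmatrix}\Omega(\theta)&B\\ -\varepsilon\sigma(\theta)C&\ H+\varepsilon\kappa\,c(\theta)\Gamma\end{bmatrix}\in\mathcal M_2 .$$
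When $\Omega_F$ is invertible,
$$\det M_F=\det\Omega_F\cdot\det\bigl(H_F+\varepsilon(\kappa c\,\Gamma_F+\sigma C_F\Omega_F^{-1}B_F)\bigr).$$
Expanding in $\varepsilon$ and using (3) and Lemma 3 gives
$$\det M_F=\varepsilon\Bigl(\kappa\mu_F\,c^2[S]^2+\sigma\alpha_F\,\beta_F^\top\operatorname{adj}(\Omega_F)\beta_F\Bigr)+O(\varepsilon^2).\tag{5}$$
The left side is a polynomial in $\varepsilon$ with coefficients continuous in $\theta$. Hence (5) holds uniformly on $[0,1]$.

The first term in parentheses is nonnegative, and it vanishes only where $\Omega_F$ is singular. At those points the second term is positive. By compactness, the sum is positive for all $\theta$ and all $F$ once $\kappa$ is large. For small $\varepsilon>0$, the path $M$ therefore lies in $\mathcal U_2$.

At $\theta=0$ and $\theta=1$ the matrix $M$ is block triangular, so $B$ can be shrunk to zero without changing any $\det M_F$. Lemma 3(b) then finishes the proof. ∎

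### 4.4 Three-Vertex-Connectivity Suffices

**Theorem 2.** Let $d\ge2$, let $G$ be 3-vertex-connected, and let the nominal shape satisfy Assumption 1. For every $q\ge0$ there is an LTI protocol that supports leader reassignment. For every leader pair, it tracks polynomial targets of degree at most $q$ with exponentially decaying error.

**Proof.** Take $\Omega^+$ from Lemma 3 for $x^1$. For $l\ge2$, Lemma 1(b) gives a positive stress $\Omega^l$ of $(\mathbf 1,x^l)$. Then
$$L=\Omega^+\oplus\Omega^2\oplus\dots\oplus\Omega^d$$
lies in $\mathcal U_d$ and annihilates $\Pi$.

Let $\Omega^*$ be the positive semidefinite stress of Lemma 1(a), which belongs to some other configuration. Apply Lemma 4 to the axes $2,\dots,d$ in turn, always with the first axis as the relay. This gives
$$L\sim\Omega^+\oplus\Omega^+\oplus\Omega^*\oplus\dots\oplus\Omega^*,$$
with $d-2$ copies of $\Omega^*$.

Each $\Omega_F^*$ is positive definite, so the segment from $\Omega^*$ to $I$ lies in $\mathcal U_1$. For the first two axes, the path
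$$\begin{bmatrix}\cos\varphi\;\Omega^+&-\sin\varphi\;\Omega^+\\ \sin\varphi\;\Omega^+&\cos\varphi\;\Omega^+\end{bmatrix},\qquad0\le\varphi\le\pi/2,$$
has constant follower determinants $(\det\Omega_F^+)^2$ and ends at a skew-symmetric matrix. The segment from that matrix to $I$ lies in $\mathcal U_2$, since skew-symmetric matrices have purely imaginary spectrum. Thus $L\sim I$, and Theorem 1 applies. ∎

**Remark 2.** Theorem 2 needs neither genericity nor sign conditions. It covers the separated $K_{3,3}$ of Proposition 1. It also covers all 3-vertex-connected cubic graphs, which have $3n/2$ edges, whereas the joining rule of [1] produces $2n-3$ from a triangle. In an open system, no compensating edge is needed after any topology change that leaves the graph 3-vertex-connected and preserves Assumption 1. The laws are recomputed after a topology change, but not after a change of leaders.

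**Remark 3.** The use of Menger's theorem to put a kernel in general position follows Linial, Lovász and Wigderson [12]. The tangent computation in the Appendix is modeled on the transversality condition of Colin de Verdière [13].

### 4.5 Two-Vertex-Connectivity Does Not Suffice

**Theorem 3.** Let $G$ contain a path $a,i,j,b$ on four distinct vertices, where $i$ and $j$ have degree two. Suppose that Assumption 1 holds and
$$\chi=\prod_{l=1}^d\frac{(x^l_j-x^l_i)(x^l_b-x^l_a)}{(x^l_j-x^l_a)(x^l_b-x^l_i)}<0 .$$
Then no time-invariant protocol supports leader reassignment. For every $d\ge1$ and every cycle of length at least four, this happens on a nonempty open set of shapes.

**Proof.** We use the fact that if $\dot\zeta=-\Phi(\zeta)$ has an asymptotically stable equilibrium, then $\Phi$ has Brouwer index $+1$ there [14].

Suppose that a protocol exists. Hold $p_a,p_b$ at their nominal values and put $\zeta_i=(p_i,\eta_i)$. The dynamics of agent $i$ have the form $\dot\zeta_i=-\Phi_i(\zeta_i,p_j)$.

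Take $\{a,j\}$ as leaders, with $p_j$ arbitrary. Then $\Phi_i(\cdot,p_j)$ has a unique zero $\zeta_i^*(p_j)$, of index $+1$. A zero of nonzero index persists under perturbation, so $\zeta_i^*$ is continuous. Its position part is the target
$$p_a+T_i(p_j-p_a),\qquad T_i=\operatorname{diag}_l\frac{x^l_i-x^l_a}{x^l_j-x^l_a}.$$
In the same way, the leaders $\{i,b\}$ give $\zeta_j^*(p_i)$, with $T_j=\operatorname{diag}_l\frac{x^l_b-x^l_j}{x^l_b-x^l_i}$.

Define
$$\Delta(\zeta_i,\zeta_j)=\bigl(\zeta_i-\zeta_i^*(p_j),\ \zeta_j-\zeta_j^*(p_i)\bigr).$$
The position part of $\Delta$ is an affine function of $(p_i,p_j)$ with determinant $\det(I_d-T_iT_j)=\chi$. The other part is $(\eta_i,\eta_j)$ minus a continuous function of the positions. Hence $\Delta$ has one zero, of index $-1$.

Put $p^\theta=\theta p+(1-\theta)\tilde p$, and consider the homotopy with components
$$\Phi_i\bigl(\zeta_i^*(p_j^\theta)+\Delta_i,\ p_j^\theta\bigr),\qquad\Phi_j\bigl(\zeta_j^*(p_i^\theta)+\Delta_j,\ p_i^\theta\bigr).$$
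For every $\theta$ it vanishes exactly where $\Delta=0$. At $\theta=0$ it is $\Delta$ followed by a product of two maps of index $+1$. At $\theta=1$ it is $(\Phi_i,\Phi_j)$. So $(\Phi_i,\Phi_j)$ has index $-1$ at its only zero. This contradicts asymptotic stability for the leaders $\{a,b\}$.

Finally, $\chi<0$ when $a,i,j,b$ have coordinates $0,2,1,3$ on the first axis and $0,1,2,3$ on all other axes. ∎

**Remark 4.** The obstruction is a nonlinear counterpart of the loss of integrity caused by a negative relative gain in decentralized process control [15].

## 5 Leader Reassignment by Periodic Weights

A common clock removes the obstruction of Theorem 3. The proof below uses the idea of concatenating deadbeat phases, which we take from periodic simultaneous stabilization [16].

**Theorem 4.** Let $d\ge1$ and let Assumption 1 hold. If any protocol supports leader reassignment, then $G$ is 2-vertex-connected. Conversely, every 2-vertex-connected graph has such a protocol of the form
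$$u_i=-\sum_{j\in N_i}L_{ij}(t)(p_j-p_i),$$
with periodic, piecewise constant, not necessarily symmetric weights.

**Proof.** Suppose that $G-v$ is disconnected. Let $v$ and one other agent lead. A component of $G-v$ without a leader receives no information beyond $p_v^*$, and this does not determine its targets. This proves necessity.

For the converse we treat the axes one after another. Let $x$ be the nominal coordinate and $y$ the error on one axis. For a path $h,i,j$, define the residual
$$\rho_i=y_i-\frac{(x_j-x_i)y_h+(x_i-x_h)y_j}{x_j-x_h}.$$
This expression vanishes on targets, so agent $i$ can compute it from relative positions. Running $\dot y_i=(\log\kappa)\rho_i$ for unit time, while the other agents rest, performs the *move*
$$y_i\mapsto y_i-(1-\kappa)\rho_i,\qquad\kappa>0 .$$
A move assigned to a leader does nothing. For the moment we also allow $\kappa=0$.

Fix $F$ and a nonzero $y$ supported in $F$. We show that moves can shrink its support. By 2-vertex-connectivity, there is a path with nonempty interior in the support and two distinct ends outside it. We take residuals along this path.

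If the path has one interior vertex, a move with $\kappa=0$ sets that entry to zero. Otherwise some interior vertex $i$ has $\rho_i\ne0$, because $y$ is not affine in $x$ along the path. Let $j$ be an interior vertex next to $i$. A move of $i$ with large $\kappa$ makes $|\rho_j|\ge|y_j|$. The move of $j$ with $\kappa=1-y_j/\rho_j\ge0$ then sets $y_j$ to zero.

Thus every vector in $\mathbb R^F$ is sent to zero by some sequence of moves. Applying this repeatedly to a vector in the image of the moves made so far, we obtain a sequence that acts as the zero map on $\mathbb R^F$.

Concatenate these sequences over all $F$. The result acts as zero on every $\mathbb R^F$. Replace each $\kappa=0$ by a sufficiently small positive number. By continuity, the sequence is then a strict contraction on every $\mathbb R^F$. Repeating it periodically gives the protocol. ∎

## 6 Conclusion

For shapes satisfying Assumption 1 in dimension $d\ge2$, the connectivity that guarantees reassignment among all leader pairs is three for time-invariant laws and two for periodic laws. No connectivity guarantees a formation spectrum.

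These are existence results. The protocols run on local measurements, but we compute them centrally and give no bound on their order, gains or convergence rate. Local synthesis with such bounds remains open. So does a combinatorial description of the graphs of connectivity exactly two that meet the criterion of Theorem 1 for every shape.

## Appendix: Proof of Lemma 2

We first prove a dimension bound in the symmetric square $\operatorname{Sym}^2\mathbb R^r$.

**Lemma 5.** Let $G$ be 3-vertex-connected. Let $z_1,\dots,z_n$ be pairwise independent vectors spanning $\mathbb R^r$, where $r\ge4$. Then the products $z_iz_j$ with $i=j$ or $ij\in E$ span a subspace of $\operatorname{Sym}^2\mathbb R^r$ of dimension at least $2r+1$.

**Proof.** For an edge set $A$, let $U(A)$ be the span of the vectors at its vertices, and let $Q(A)=\sum_{ij\in A}\operatorname{Sym}^2\operatorname{span}(z_i,z_j)$. We use two observations.

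*Growth.* Let $A$ be connected with $U(A)\ne\mathbb R^r$. Add a shortest path to a vertex $j$ with $z_j\notin U(A)$. This raises $\dim U$ by one. It raises $\dim Q$ by at least two, because the last edge $ij$ contributes $z_iz_j$ and $z_j^2$.

*Last step.* Let $U=U(A)$ be the kernel of a nonzero linear form $\lambda$. Take a component $D$ of the subgraph induced by the vertices with $z_i\notin U$, and let $A'$ be the set of edges meeting $D$. The linear map $zz'\mapsto\lambda(z)z'+\lambda(z')z$ annihilates $Q(A)$ and sends $Q(A')$ onto $U(A')$. Hence
$$\dim Q(E)\ge\dim Q(A)+\dim U(A').\tag{6}$$
At least $r-1\ge3$ of the vectors lie in $U$. By 3-vertex-connectivity, $D$ has at least three outside neighbors, and their vectors lie in $U$. Edges from $D$ to three of them span three distinct planes, so $\dim U(A')\ge3$. If equality holds, then $\dim Q(A')=6$, since no nonzero quadratic form in three variables vanishes on three distinct planes.

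Now grow a single edge until it spans a hyperplane. Then $\dim Q(A)\ge2r-3$. If $\dim U(A')\ge4$, inequality (6) finishes the proof. Otherwise grow the connected set $A'$ until it spans a hyperplane. The resulting edge set has $\dim Q\ge6+2(r-4)=2r-2$. Applying (6) to it gives $\dim Q(E)\ge2r+1$. ∎

**Proof of Lemma 2.** Let $\mathcal B$ be the set of $X\in\mathbb R^{n\times2}$ with at most one vanishing minor $[S]$. Its complement has codimension two, so $\mathcal B$ is open and connected.

Every $X\in\mathcal B$ has nonzero rows. Hence $X=D(\mathbf 1,x)A$, with $D$ invertible and diagonal and $A\in GL_2(\mathbb R)$. The map $\Omega\mapsto D\Omega D$ identifies the stresses of $X$ with those of $(\mathbf 1,x)$. The edges with $x_i\ne x_j$ form a connected spanning subgraph. So the equation $\Omega x=0$ imposes $n-1$ independent conditions on the edge weights of a Laplacian.

It follows that the pairs $(X,\Omega)$, with $X\in\mathcal B$ and $\Omega$ a stress of $X$, form an analytic vector bundle $\mathcal T$ of rank $|E|-n+1$ over $\mathcal B$. It is connected. By a dimension count, its tangent space is the whole solution space of
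$$\dot\Omega X+\Omega\dot X=0,\qquad\dot\Omega=\dot\Omega^\top\in\mathcal M_1 .\tag{7}$$

Call a point of $\mathcal T$ *bad* if some $\Omega_F$ has corank at least two, or if $X$ is not uniform and $c=0$. The bad set is closed and semialgebraic. We show that it has codimension at least two.

*Case 1: $X$ is not uniform.* Such $X$ form a hypersurface in $\mathcal B$. Normalize $X$ as above, with $x_i=x_v$, and take $\Theta+t\Gamma$ from Lemma 1(b) with small $t>0$. Then $c\ne0$, so only the block on $F=V\setminus\{i,v\}$ is singular. That block has corank one, because $\Theta_F$ has rank $n-3$. Thus the bad points lie in a proper algebraic subset of each fiber over the hypersurface.

*Case 2: $X$ is uniform and $\Omega$ has corank $r\ge4$.* Fix $F$, and let the columns of $Y$ be a basis of $\ker\Omega_F$, extended by zero. Then $Z=(X,Y)$ is a basis of $\ker\Omega$, and its rows are pairwise independent. The nearby points of the same corank are the zeros of a Schur complement whose differential is $(\dot X,\dot\Omega)\mapsto Y^\top\dot\Omega Y$.

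By Lemma 5, the matrices $Z^\top\dot\Omega Z$ form a space of dimension at least $2r+1$. The requirement $Z^\top\dot\Omega X=0$ imposes at most $2r-1$ conditions on this space. It leaves at least two dimensions of values of $Y^\top\dot\Omega Y$. It also says that the columns of $\dot\Omega X$ lie in $\operatorname{im}\Omega$, so that (7) can be solved for $\dot X$. The differential therefore has rank at least two on the tangent space of $\mathcal T$. Hence the points of corank $r$ have codimension at least two.

Deleting the bad set thus leaves a connected analytic manifold, in which regular points are dense by Lemma 1(a). Join the two given points in it by a piecewise analytic path whose break points are regular. The function $c\prod_S[S]$ has finitely many zeros along this path.

At such a zero, every singular $\Omega_F$ has corank one. Either only one block is singular, or $X$ is uniform and all blocks have the same inertia. The adjugate of a symmetric matrix of corank one is the product of its nonzero eigenvalues times the orthogonal projector onto its kernel. In both cases, therefore, the adjugates have the required common sign. ∎
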